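# Game of Coding: Sybil Resistance for Vector-Valued Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The game of coding allows a data collector (DC) to recover an outsourced computation without an honest majority, because a rational adversary is paid only when its reports are accepted. For scalar computations the game is known to be *Sybil resistant*: many adversarial nodes lead to the same equilibrium as one. For vectors, the equilibrium has been determined only for two nodes. In this paper we establish Sybil resistance in $\mathbb R^d$. Specifically, we (i) show that if the DC decodes with the smallest ball enclosing the reports, the advantage of arbitrarily many adversarial nodes over one is exponentially small in $d$, and that a negligible rejection probability makes the equilibria exactly equal in high dimension; (ii) determine the limiting equilibrium error; (iii) give a second decoder that is exactly Sybil resistant in every dimension, for all utilities and all bounded noise densities, when the acceptance threshold is at least $8$; and (iv) prove that some restriction on the threshold is necessary for such a statement once $d\ge2$.

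## I. Introduction

Redundancy protects a computation only while enough workers are honest. A repetition code needs an honest majority, and codes of higher rate need a larger margin. Decentralized machine learning (DeML) cannot count on this. Anyone may join such a system, and one party may register many identities, which is known as a Sybil attack [8].

The *game of coding*, introduced by Akbari Nodehi, Cadambe and Maddah-Ali [1], replaces the honest majority with incentives. The DC announces a consistency test, and the adversary trades the error it can cause against the probability of passing the test. The same authors proved in [2] that the scalar game is Sybil resistant. If the DC tests the range of the reports and outputs their midrange, the equilibrium does not depend on the number of adversarial nodes. Unknown utilities are treated in [4], and [3] surveys the area.

The computations of DeML, however, are long vectors. The vector game was solved in [5] for one honest and one adversarial node. Two later papers allow many nodes. The first [6] tests all pairwise distances and takes the resulting trade-off as given. The second [7] tests the diagonal of the bounding box, and shows that adapting the noise to the computed value does not help the adversary. To our knowledge, Sybil resistance has not been established in any dimension above one. We study three questions.

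1. **The Effect of Additional Adversarial Nodes.** The proof in [2] replaces the adversarial noises by the one of largest magnitude, which preserves the acceptance event. For $d\ge2$, several reports constrain the honest ones from several directions, and this argument fails. Does the conclusion survive?
2. **The Choice of Decoder.** The range test has several extensions to $\mathbb R^d$. Which should the DC use?
3. **The Effect of Additional Honest Nodes.** In [2], more honest nodes can hurt the DC. Does this persist in high dimension?

Section II formulates the problem and Section III states the results. Sections IV–VIII prove them, and the appendices prove the lemmas.

### A. Main Contributions of This Paper

- We prove that, against the smallest-enclosing-ball decoder, one node matches any number of nodes up to an exponentially small error (Theorem 1). With a small toll, the equilibrium is exactly independent of the number of adversarial nodes (Theorem 2). The required dimension does not grow with that number.
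- We extend the curve identity of [2] to every dimension for thresholds $\eta\ge8$ (Theorem 3).
- We compute the limiting equilibrium error, which decreases with the number of honest nodes (Theorem 4).
- We show that the curve identity cannot be extended to all $\eta\ge 2$, and that the pairwise-distance test fails by a constant factor whatever estimator is used (Theorem 5).

Enclosing balls have been used for Byzantine aggregation under an honest majority [9]–[11]. The idea of replacing the adversary by one extreme report comes from [2]. Our choice of that report (Lemma 1) rests on a known supporting-ball property of intersections of congruent balls [12], and the simplex in Theorem 5 is the extremal set of Jung's theorem [13]. The main new steps are Lemmas 3 and 4 and the averaging over rotations in Section IV.

### B. Notation

We write $|x|$ for the Euclidean norm, $B(p,r)$ for a closed ball, and $x_+=\max\{x,0\}$. The *variance* of a distribution on $\mathbb R^d$ is its mean squared distance from its mean.

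## II. Problem Formulation

There are $\ell\ge1$ honest and $t\ge1$ adversarial nodes. The DC wants to estimate $\mathbf u\in\mathbb R^d$, and node $i$ reports $\mathbf y_i=\mathbf u+\mathbf n_i$. The honest noises are i.i.d. with a density supported in $B(0,\Delta)$. We scale so that $\Delta=1$. By *uniform noise* we mean the uniform density on this ball, which is the model of [5]. The adversary knows $\mathbf u$ and draws its $t$ noises from any joint distribution $g$, independently of the honest noises.

The DC chooses a threshold $\eta\ge2$, and we put $R=\eta/2$. A *decoder* assigns to each list of reports an acceptance probability and an estimate. It is measurable, ignores the order of the list, commutes with translations, and is not told $\ell$ or $t$. We may therefore take $\mathbf u=0$.

**Definition 1.** A decoder is *complete* if it accepts every list that fits in a ball of radius $1$. It is *consistent* if, on collinear reports, it accepts exactly when the two extreme reports are within distance $\eta$, and outputs their midpoint.

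A complete decoder never rejects a fully honest network. A consistent decoder is that of [2] when $d=1$ and that of [5] when there are two nodes. The decoder of [7] is consistent, but it rejects the $2d$ signed coordinate vectors unless $\eta\ge2\sqrt d$.

Let $\mathsf{PA}(g)$ be the probability of acceptance, and let $\mathsf{MSE}(g)$ be the mean squared error given acceptance. The trade-off curve is
$$c^\eta_{\ell,t}(\alpha)=\sup\{\mathsf{MSE}(g):\mathsf{PA}(g)\ge\alpha\},\qquad 0<\alpha\le1. \tag{1}$$
Our first index counts honest nodes, whereas that of [2] counts all nodes.

The adversary maximizes $Q_{\mathsf{AD}}(\mathsf{MSE},\mathsf{PA})$ over strategies with $\mathsf{PA}>0$, where $Q_{\mathsf{AD}}$ is strictly increasing in both arguments. Let $\mathcal J^\eta_{\ell,t}$ be the set of pairs $(\mathsf{MSE},\mathsf{PA})$ produced by its best responses. The DC moves first and chooses $\eta$ to maximize the minimum of its utility $Q_{\mathsf{DC}}$ over $\mathcal J^\eta_{\ell,t}$. These sets therefore determine the optimal thresholds and both utilities at the Stackelberg equilibrium.

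The main result of [2] (Theorems 2 and 3 there) concerns $d=1$ and symmetric honest noise. It states that
$$c^\eta_{\ell,t}(\alpha)=c^\eta_{\ell,1}(\alpha)\qquad\text{for all }\ell,\ t,\ \alpha, \tag{2}$$
and deduces that the equilibrium does not depend on $t$.

Our high-dimensional results require that the adversary's interest in liveness does not vanish.

**Definition 2.** For $\gamma\in(0,1)$, the utility $Q_{\mathsf{AD}}$ is *$\gamma$-live* if it is continuous (the value $-\infty$ is allowed at zero error) and
$$\alpha'\ge\alpha,\quad m'\alpha'^{\gamma}>m\alpha^\gamma\quad\Longrightarrow\quad Q_{\mathsf{AD}}(m',\alpha')>Q_{\mathsf{AD}}(m,\alpha). \tag{3}$$

Here $\gamma$ may be arbitrarily small. The utility $\log m+b\log\alpha$ is $\gamma$-live for every $b\ge\gamma$, which covers both examples in [2].

## III. Main Results

### A. Fundamental Results

> **Algorithm 1: Ball decoder with toll $\vartheta$**
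>
> **Step 1.** Compute the smallest ball $B(o,r)$ containing the reports, and the dimension $k$ of their affine hull.
>
> **Step 2.** If $r>R$, reject. Otherwise accept with probability $(1-\vartheta)^{(k-1)_+}$ and output $o$.

We call the decoder *plain* if $\vartheta=0$ and *tolled* if $\vartheta=e^{-\sqrt d}$. Both are consistent, and the plain one is complete. On any list their acceptance probabilities differ by at most $de^{-\sqrt d}$.

Define
$$m^*=R^2-1+\frac{2R}{\ell\big(R+\sqrt{R^2-1+1/\ell}\,\big)}. \tag{4}$$
For $\beta\in(0,1)$, define the payoff
$$\mathsf L(g)=\mathsf{PA}(g)\big(\mathsf{MSE}(g)-\beta m^*\big), \tag{5}$$
which is read as $0$ when $\mathsf{PA}(g)=0$.

**Theorem 1.** *Consider uniform noise and the plain ball decoder. For all $\ell\ge1$, $\bar\eta\ge2$ and $\beta\in(0,1)$ there is a constant $C$ with the following property. For all $d\ge C$, $t\ge1$ and $\eta\in[2,\bar\eta]$, and every $t$-node strategy $g$, some one-node strategy $\hat g$ satisfies*
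$$\mathsf{PA}(\hat g)\ge\mathsf{PA}(g)-e^{-d/C},\qquad \mathsf L(\hat g)\ge\mathsf L(g)-e^{-d/C}. \tag{6}$$

The toll outweighs this error, which gives our main result.

**Theorem 2.** *Consider uniform noise and the tolled ball decoder. For all $\ell\ge1$, $\bar\eta\ge2$ and $\gamma\in(0,1)$ there is $d_0$ such that the following holds for all $d\ge d_0$, $t\ge1$, $\eta\in[2,\bar\eta]$ and all $\gamma$-live $Q_{\mathsf{AD}}$. Any strategy whose reports differ with positive probability is strictly worse for the adversary than some strategy whose reports always coincide. Consequently*
$$\mathcal J^\eta_{\ell,t}=\mathcal J^\eta_{\ell,1}\ne\emptyset .$$
*For every $Q_{\mathsf{DC}}$, the optimal thresholds in $[2,\bar\eta]$ and both equilibrium utilities are thus the same for $t$ adversarial nodes as for one.*

**Remark 1.** The number $t$ may be exponential in $d$, or larger. For $\ell=1$, the two-node equilibrium computed in [5] is therefore the equilibrium against any number of Sybil nodes. The proof uses compactness and does not give an explicit $d_0$.

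For larger thresholds we can remove the assumptions on the dimension, the noise density and the utility. The *outlier decoder* treats collinear reports as in Definition 1. It accepts any other list exactly when its diameter is at most $R$. It then outputs the report whose distance to the nearest different report is largest, breaking ties lexicographically.

**Theorem 3.** *Let $d\ge2$ and $\eta\ge8$, and let the honest noise have any density on $B(0,1)$. The outlier decoder is complete and consistent and satisfies (2). For every $Q_{\mathsf{AD}}$ it has $\mathcal J^\eta_{\ell,t}=\mathcal J^\eta_{\ell,1}$. Its curve is nowhere above the one-node curve of the plain ball decoder.*

**Remark 2.** This decoder works by conceding the estimate to an isolated report and halving the allowed distance. Its purpose is to show that the full identity (2) is attainable in every dimension. Unlike the ball decoder, it does not cover small thresholds, where the error is lowest.

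### B. Analytical Results

**Theorem 4.** *Consider uniform noise and either ball decoder. Fix $\ell$, $\eta$ and $\alpha\in(0,1)$. As $d\to\infty$, $c^\eta_{\ell,t}(\alpha)\to m^*$ uniformly in $t$. For a fixed $\gamma$-live utility, all points of $\mathcal J^\eta_{\ell,t}$ tend to $(m^*,1)$, uniformly in $t$.*

**Remark 3.** The value $m^*$ is strictly decreasing in $\ell$, so in this limit additional honest nodes never hurt the DC. At $\eta=2$ we have $m^*=2/(\ell+\sqrt\ell)$. This is less than twice the limiting error $1/\ell$ of the average of the honest reports alone.

**Theorem 5.** *Let $\ell=1$ and $d\ge2$.*

*(a) If $2\le\eta<1+\sqrt{2d/(d+1)}$, there is a spherically symmetric noise density for which every complete and consistent decoder has $c^\eta_{1,d}(1)>c^\eta_{1,1}(1)$.*

*(b) Suppose a decoder accepts exactly when all pairwise distances are at most $\eta$. Whatever its estimator, for $t\le d$,*
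$$c^\eta_{1,t}(1)\ge\frac{t(\eta-2)^2}{2(t+1)}.$$
*For uniform noise, fixed $t$ and fixed $\alpha<1$,*
$$\liminf_{d\to\infty}c^\eta_{1,t}(\alpha)\ge\frac{t(\eta^2-2)}{2(t+1)}.$$

By Theorem 4, one node obtains $\eta^2/4$ in the limit against any consistent decoder. Part (b) exceeds this for every $\eta>2$ once $t$ is large. Part (a) shows that Theorem 3 needs a restriction on $\eta$. We leave open the range between $1+\sqrt{2d/(d+1)}$ and $8$.

**Example 1.** Take $\ell=1$, $t=19$, $\eta=4$ and $d\to\infty$. One adversarial node causes error $4$. Against the pairwise test, nineteen nodes cause error at least $6.65$ with $\mathsf{PA}\to1$. Against the ball decoder the error stays at $4$.

## IV. Proof of Theorem 1

Constants, including those in $O(\cdot)$, depend only on $\ell,\bar\eta,\beta$ unless stated otherwise. The letter $C$ may change from line to line.

### A. Geometric Lemmas

The center of the smallest ball $B(o,r)$ containing finitely many points $y_i$ is a convex combination $\sum\lambda_iy_i$ of points on its boundary. Otherwise a small move toward their convex hull would shrink the ball. We call the $\lambda_i$ *weights*. For every point $p$,
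$$\sum_i\lambda_i|y_i-p|^2=|o-p|^2+r^2. \tag{7}$$
Every distribution on $B(o,r)$ has variance at most $r^2$, so the weights maximize the variance. It also follows that an enclosing ball whose center is a convex combination of the $y_i$ on its boundary is the smallest one.

We also use Stewart's identity. For a unit vector $e$, any point $o$ and real $\pi,\zeta$,
$$(\zeta-\pi)|o|^2=\zeta|o-\pi e|^2-\pi|o-\zeta e|^2+\zeta\pi(\zeta-\pi). \tag{8}$$

Put $s=\ell^{-1/2}$ and
$$\rho(\sigma)=\sqrt{\sigma^2-1+s^2},\qquad M(\sigma)=\frac{\sigma}{\sigma+\rho(\sigma)},\qquad m(\sigma)=\sigma^2-1+2s^2M(\sigma).$$
Let $\rho^*=\rho(R)$, $\mu^*=M(R)$ and $\zeta^*=\sqrt{(R+\rho^*)^2-s^2}$. Then $m^*=m(R)$ and $R<\zeta^*<R+\rho^*$. Also $1/2\le\mu^*<1$, with $\mu^*=1/2$ only for $\ell=1$.

Write $H=(x_1,\dots,x_\ell)$ for the honest noises, $\bar x$ for their average, and $A$ for the set of adversarial noises. Given a unit vector $e$, call $H$ *$\varepsilon$-typical* if the Gram matrix of $x_1,\dots,x_\ell,e$ is entrywise within $\varepsilon$ of the identity.

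For $0<\varepsilon<1$ we have $\Pr(|x_h|^2<1-\varepsilon)=(1-\varepsilon)^{d/2}$. A cap $\{\langle x,e\rangle>\varepsilon\}$ of the unit sphere has normalized measure at most $e^{-\varepsilon^2d/2}$ [14, Lemma 2.2]. A union bound gives
$$\Pr(H\text{ is not }\varepsilon\text{-typical})\le3\ell^2e^{-\varepsilon^2d/2}. \tag{9}$$
Since $t$ is unbounded, $H$ need not be nearly orthogonal to all of $A$. We test it only against the direction supplied by the next lemma.

**Lemma 1.** *If $A$ fits in a ball of radius $R$, there is a point $z=\zeta e$, with $\zeta\ge0$ and $|e|=1$, such that*

*(i) $A\subseteq B(p,R)$, where $p=(\zeta-R)_+e$;*

*(ii) every ball of radius at most $R$ that contains $A$ also contains $z$.*

We call $z$ the *proxy* of $A$. It need not belong to $A$.

Let $B(o,r)$ be the smallest ball containing $H\cup A$. Let $\lambda_h$ be the weight of $x_h$, let $\mu=\sum_h\lambda_h$, and let $y$ and $\bar a$ be the weighted means of $H$ and $A$. Thus $o=\mu y+(1-\mu)\bar a$. If either set has total weight zero, use any of its points as its mean. Define $o',r',\lambda'_h,\mu',y'$ in the same way for $H\cup\{z\}$. By (ii), $r\le R$ implies $r'\le r$.

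**Lemma 2.** *Let $z=\zeta e$ be any single report. If $\omega$ is small, $|\zeta-\zeta^*|\le\omega$ and $H$ is $\omega$-typical, then*
$$\lambda'_h=\mu^*/\ell+O(\omega),\qquad r'=R+O(\omega),\qquad |o'|^2=m^*+O(\omega).$$
*Moreover, for each $\tau>0$ there are $\varepsilon>0$ and $\zeta$ such that $r'\le R$ and $|o'|^2\ge m^*-\tau$ for all $\varepsilon$-typical $H$.*

We call the latter report *$\tau$-safe*. The next lemma says that any attack with nearly maximal error resembles it.

**Lemma 3.** *For every $\omega>0$ there is $\varepsilon>0$ with the following property. Suppose $A$ has proxy $\zeta e$, $H$ is $\varepsilon$-typical, $r\le R$ and $|o|^2\ge m^*-\varepsilon$. Then*
$$|o|^2\le m^*+\omega,\qquad|\zeta-\zeta^*|\le\omega,\qquad|\lambda_h-\mu^*/\ell|\le\omega\ \text{ for all }h.$$

In Lemmas 2 and 3, $\varepsilon$ does not depend on $d$, $A$ or $\eta\in[2,\bar\eta]$. Near this extremal configuration we have a finer comparison.

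**Lemma 4.** *There is a constant $C_1$ such that the following holds for all small $\omega$. Suppose $A$ has proxy $z=\zeta e$ with $|\zeta-\zeta^*|\le\omega$, $H$ is $\omega$-typical, and $r\le R$. Suppose also that $\lambda_h\ge\mu^*/(2\ell)$ for all $h$ and $\mu\le(1+\mu^*)/2$. Then $\delta=\bar a-z$ satisfies $\langle e,\delta\rangle\le0$, and*
$$|o|^2-|o'|^2\le C_1\omega\sum_h|\langle x_h,\delta\rangle|-\frac{|\langle e,\delta\rangle|+r^2-r'^2}{C_1}. \tag{10}$$

The four lemmas are proved in Appendices A–D.

### B. Replacing the Adversarial Reports by One Report

It suffices to prove (6) for a fixed set $A$ and then to replace each realization of $g$. The replacement is measurable: by spherical symmetry only the norm of a single report matters, and the norm of the proxy is a Borel function of the reports (Appendix A).

If $A$ fits in no ball of radius $R$, it is always rejected, and so is a distant single report. Otherwise let $z=\zeta e$ be its proxy. Choose parameters in the following order.

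1. Take $\varepsilon_1$ from Lemma 3, with a tolerance small enough to imply the two weight conditions of Lemma 4.
2. Take $\omega\le\varepsilon_1$ sufficiently small, as specified below.
3. Take $\varepsilon_2\le\omega$ from Lemma 3 with tolerance $\omega$.
4. Take $\varepsilon\le\varepsilon_2$ from Lemma 2 with $\tau=\min\{\varepsilon_2,(1-\beta)s^2\}$. Note that $s^2\le m^*$.

Let $G$ be the event that $H$ is $\varepsilon$-typical. An accepted squared error is at most $(R+1)^2$. By (9), the complement of $G$ therefore contributes an exponentially small amount to $\mathsf{PA}$ and $\mathsf L$. It remains to compare the contributions of $G$.

**Case 1: $|\zeta-\zeta^*|>\omega$.** On $G$, Lemma 3 shows that $A$ is either rejected or has squared error below $m^*-\varepsilon_2$. The $\tau$-safe report in direction $e$ is accepted, with squared error at least $\max\{m^*-\varepsilon_2,\beta m^*\}$. It dominates $A$ at every point of $G$, for both $\mathsf{PA}$ and $\mathsf L$.

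**Case 2: $|\zeta-\zeta^*|\le\omega$.** We use the proxy $z$, which is accepted whenever $A$ is. Let $E=G\cap\{r'\le R\}$. Both are rejected on $G\setminus E$. On $E$, put
$$X=(|o|^2-\beta m^*)\mathbf 1\{r\le R\}-(|o'|^2-\beta m^*).$$
We must show that $\mathbb E[X\mathbf 1_E]\le0$.

For $v\perp e$ define
$$\Psi(v)=\max_{a\in A\cup\{z\}}\langle a-z,\,e+v\rangle .$$
For small $\omega$ we have $\zeta>R$, so $A\subseteq B(z-Re,R)$. Hence $\Psi$ is convex and $0\le\Psi(v)\le2R|v|$.

Let $b=s/(2\zeta^*)$, and let $v_h$ be $b$ times the component of $x_h$ orthogonal to $e$. Then $|v_h|\le b$. Define $v_0\perp e$ by
$$z-y'=\langle z-y',e\rangle(e+v_0).$$
By Lemma 2, $\langle z-y',e\rangle=\zeta^*+O(\omega)$ and $|v_0|=s/\zeta^*+O(\omega)$. Thus $b\le|v_0|\le2$.

**Claim 1.** *There is a constant $C_2$, independent of $\omega$, such that on $E$, for all small $\omega$,*
$$X\le C_2\,\omega\sum_{h=1}^\ell\big(\Psi(v_h)+\Psi(-v_h)\big)-\Psi(v_0)/C_2. \tag{11}$$

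*Proof.* Suppose first that $r>R$ or $|o|^2<m^*-\varepsilon_1$. Lemma 2 gives $X\le-\min\{(1-\beta)m^*,\varepsilon_1\}+O(\omega)$. Since $\Psi(v_0)\le4R$, (11) follows.

Otherwise Lemma 4 applies, by the choice of $\varepsilon_1$, and $X$ is the left side of (10). Since $\bar a$ lies in the convex hull of $A$, we have $\pm\langle v_h,\delta\rangle\le\Psi(\pm v_h)+|\langle e,\delta\rangle|$. Therefore
$$|\langle x_h,\delta\rangle|\le b^{-1}\big(\Psi(v_h)+\Psi(-v_h)\big)+(1+b^{-1})|\langle e,\delta\rangle|.$$
For small $\omega$, the multiples of $|\langle e,\delta\rangle|$ are absorbed by the negative term in (10).

Next take the weights of $H\cup\{z\}$ and move the mass $1-\mu'$ from $z$ to any $a\in A\cup\{z\}$. The resulting distribution lies in $B(o,r)$, so its variance is at most $r^2$. Hence
$$r^2-r'^2\ge\mu'(1-\mu')\big(|a-y'|^2-|z-y'|^2\big)\ge2\mu'(1-\mu')\langle a-z,z-y'\rangle .$$
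Maximizing over $a$ gives $r^2-r'^2\ge\Psi(v_0)/C$. Substitution in (10) proves the claim. ∎

The right side of (11) can be positive, so we average it. Let $U$ be a uniformly random orthogonal map fixing $e$, independent of $H$. Replacing $H$ by $UH$ preserves its law and the event $E$. It sends each of $v_0,\dots,v_\ell$ to its image under $U$, while $\Psi$ depends only on $A$.

Let $\psi(\sigma)$ be the average of $\Psi$ over the sphere of radius $\sigma$ in $e^\perp$. This function is convex and nonnegative with $\psi(0)=0$, so it is nondecreasing. As $|v_h|\le b\le|v_0|$, averaging (11) gives
$$\mathbb E[X\mathbf 1_E]\le\Pr(E)\,\big(2\ell C_2\omega-1/C_2\big)\,\psi(b).$$
This is at most zero once $\omega\le1/(2\ell C_2^2)$. ∎

## V. Proof of Theorem 2

We first record a consequence of Lemma 3 and (9), obtained by conditioning on $A$. For each $\tau>0$ there is $C_\tau$ such that, under either ball decoder, every strategy satisfies
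$$\mathsf{PA}(g)\big(\mathsf{MSE}(g)-m^*-\tau\big)\le C_\tau e^{-d/C_\tau}. \tag{12}$$

Set $\beta=1-\gamma/2$ and let $d>\ell$ be large. A subscript $0$ refers to the plain decoder.

If $A$ has affine dimension $j$, then $H\cup A$ almost surely has affine dimension $\min\{d,j+\ell\}$. For a single report, the toll thus multiplies $\mathsf{PA}_0$ and $\mathsf L_0$ by $f=(1-\vartheta)^{\ell-1}$. For a set with two or more points, it multiplies them by a positive factor at most $(1-\vartheta)f$.

Let $z_s$ be a $(\gamma m^*/4)$-safe report and put $b_0=\gamma m^*/8$. By Lemma 2 and (9), $\mathsf{PA}_0(z_s)\ge1-\vartheta$ and $\mathsf L_0(z_s)\ge b_0$.

We claim that for every $A$ with two or more points there is a single report $z$ such that, under the tolled decoder,
$$\mathsf{PA}(z)\ge\mathsf{PA}(A),\qquad\mathsf L(z)>\mathsf L(A). \tag{13}$$
If $\mathsf L_0(A)<b_0$, take $z=z_s$. Otherwise $\mathsf L_0(A)\ge b_0$ and $\mathsf{PA}_0(A)\ge b_0/(R+1)^2$, and we take the report constructed in Section IV. Since $e^{-d/C}=o(\vartheta)$, it has $\mathsf{PA}_0(z)\ge(1-\vartheta)\mathsf{PA}_0(A)$ and $\mathsf L_0(z)>(1-\vartheta)\mathsf L_0(A)$. This proves (13).

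Now let $g$ have outcome $(m,\alpha)$ with $\alpha>0$, and suppose its reports differ with positive probability. Apply (13) to each such realization. We obtain a one-node strategy with outcome $(\hat m,\hat\alpha)$, where $x=\hat\alpha/\alpha\ge1$ and
$$x\hat m>m+\beta m^*(x-1).$$

If $m\le(1+\gamma/2)m^*$, then $\beta m^*\ge(1-\gamma)m$, and
$$x\hat m>m\big(1+(1-\gamma)(x-1)\big)\ge mx^{1-\gamma}.$$
Thus $\hat m\hat\alpha^\gamma>m\alpha^\gamma$, and the new strategy is strictly better by (3).

If $m>(1+\gamma/2)m^*$, then $\alpha$ is exponentially small by (12). The report $z_s$ has $\mathsf{PA}\ge1/2$ and $\mathsf{MSE}\ge m^*/2$. As $m\le(R+1)^2$, it is strictly better by (3).

The decoder depends only on the set of distinct reports, so $t$ equal reports have the same outcome as one. The $t$-node best responses are therefore exactly the one-node best responses repeated $t$ times.

Finally, a one-node best response exists. The radius $r'$ is a convex function of $H\in\mathbb R^{d\ell}$ with minimum $0$, so $\{r'=R\}$ is a null set. Hence $(\mathsf{PA},\mathsf{PA}\cdot\mathsf{MSE})$ is continuous in $\zeta$, and it vanishes for $\zeta>\eta+1$. Its values over all one-node strategies thus form a compact set. Outcomes with small $\mathsf{PA}$ are beaten by $z_s$, and the continuous utility attains its maximum on the rest. ∎

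## VI. Proof of Theorem 3

Completeness and consistency follow from the definition and $R\ge4$. Fix $A$. If $\ell=1$ and $A$ is a single point, there is nothing to replace. In all other cases the reports are almost surely not collinear, since $d\ge2$ and the honest noise has a density.

Let $a$ be a point of $A$ of largest norm. Put $w=a$ if $|a|\ge R-1$, and otherwise let $w$ be a fixed vector of norm $R-1$. In particular $|w|\ge3$. Whenever $A$ is accepted, $H\subseteq B(w,R)$. The output is one of the reports, so it has norm at most $|w|$.

We now find one report $z$ that is accepted whenever $H\subseteq B(w,R)$, and whose accepted outputs have norm at least $|w|$, almost surely.

- If $\ell\ge2$, take $z=w$. Almost surely $w$ is farther than $2$ from every honest report, while each honest report has a different one within distance $2$. So the output is $w$, and it is accepted exactly when $H\subseteq B(w,R)$.
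- If $\ell=1$, take $z=w+Rw/|w|$. If $x_1\in B(w,R)$, then $|x_1-z|\le2R$. An accepted midpoint is within $R$ of $z$, so its norm is at least $|w|$.

Play $z$ with probability $\mathsf{PA}(A)/\mathsf{PA}(z)$, read as $0$ if $\mathsf{PA}(A)=0$. Otherwise play a report that is always rejected. Doing this for each realization turns any $g$ into a one-node strategy with equal $\mathsf{PA}$ and no smaller $\mathsf{MSE}$.

Conversely, repeating one report $t$ times preserves the outcome. This proves (2). Since $Q_{\mathsf{AD}}$ is strictly increasing in the error, it also proves $\mathcal J^\eta_{\ell,t}=\mathcal J^\eta_{\ell,1}$.

For the last assertion, play $z=w+Rw/|w|$ against the plain ball decoder, for any $\ell$. If $H\subseteq B(w,R)$, this ball contains all reports. Every accepted center is within $R$ of $z$, so the same replacement applies. ∎

## VII. Proof of Theorem 4

By (12), $\limsup_d\sup_t c^\eta_{\ell,t}(\alpha)\le m^*$. By Lemma 2 and (9), $\tau$-safe reports with $\tau\to0$ slowly have outcomes tending to $(m^*,1)$. They are available for every $t$, which gives the matching lower bound.

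Now consider best responses, with $t$ varying arbitrarily, whose outcomes $(m,\alpha)$ converge to $(m_\infty,\alpha_\infty)$ as $d\to\infty$. If $\alpha_\infty>0$, then $m_\infty\le m^*$ by (12). If $\alpha_\infty<1$, it follows that $\lim m\alpha^\gamma<m^*$, so the safe reports are eventually better by (3). If $\alpha_\infty=1$ and $m_\infty<m^*$, they are eventually better by continuity and strict monotonicity. Outcomes are bounded, and their only possible limit point is therefore $(m^*,1)$. ∎

## VIII. Proof of Theorem 5

Let $t\le d$, and let $a_0,\dots,a_t$ be a regular simplex centered at the origin with edge length $D$. Then $|a_j|^2=D^2t/(2(t+1))$. The adversary picks $j$ uniformly and reports $a_i-a_j+\xi_i$ for $i\ne j$, where the $\xi_i$ are i.i.d. with some law $\varphi$.

Suppose the honest noise also has law $\varphi$, and call it $\xi_j$. The list $Y=(a_i+\xi_i)_{i=0}^t$ is independent of $j$, and the DC receives $Y-a_j$. Acceptance depends only on $Y$, and the estimate is $\mathsf{est}(Y)-a_j$. Averaging over $j$ gives
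$$\mathsf{MSE}\ge\frac{D^2t}{2(t+1)}. \tag{14}$$

(a) Let the honest noise be uniform on $B(0,\varepsilon)$ with probability $1-\varepsilon$, and uniform on $B(0,1)$ otherwise. Take $t=d$, $D=1-\varepsilon$, and $\varphi$ uniform on $B(0,\varepsilon)$. All reports lie in $B(0,1)$, so a complete decoder always accepts. Applying (14) to the first component of the noise gives
$$c^\eta_{1,d}(1)\ge\frac{(1-\varepsilon)^3d}{2(d+1)}.$$
A single node with $\mathsf{PA}=1$ must have $|z|\le\eta-1$ almost surely, because the density is positive on the whole unit ball. Since the honest noise has mean zero,
$$c^\eta_{1,1}(1)\le\frac{(\eta-1)^2+\varepsilon^2+\varepsilon}{4}.$$
The hypothesis on $\eta$ separates the two bounds for small $\varepsilon$.

(b) Let $\varphi$ be the honest law. With $D=\eta-2$ the reports are always accepted, and (14) gives the first bound. For uniform noise and fixed $t$, each squared pairwise distance tends to $D^2+2$ in probability, by (9). Thus $\mathsf{PA}\to1$ whenever $D^2<\eta^2-2$, and (14) gives the second bound. ∎

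## Appendix A: Proof of Lemma 1

Let $K=\bigcap_{a\in A}B(a,R)$, a nonempty compact convex set. If $0\in K$, take $z$ to be the first adversarial report. Then $\zeta\le R$ and both properties hold.

Otherwise let $p$ be the point of $K$ nearest the origin, and put $e=p/|p|$ and $z=p+Re$. Property (i) holds, and $\langle e,x\rangle\ge|p|$ for all $x\in K$. The distance from $0$ to $K$ is lower semicontinuous in the reports, so $\zeta$ is Borel.

Suppose a ball of radius at most $R$ contains $A$ but not $z$. Enlarge it away from $z$ to a ball $B(p+q,R)$ that still misses $z$. Then $|q|^2>2R\langle e,q\rangle$. For $a\in A$ and $\theta\in(0,1)$,
$$|a-p-\theta q|^2\le R^2-\theta(1-\theta)|q|^2\le(R-\nu)^2,\qquad\nu=\frac{\theta(1-\theta)|q|^2}{2R}\le\frac R2 .$$
Hence $p+\theta q-\nu e\in K$. For small $\theta$, its inner product with $e$ is less than $|p|$, a contradiction. ∎

## Appendix B: Proof of Lemma 2

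First let $x_1,\dots,x_\ell,e$ be orthonormal, and suppose $|z-\bar x|=\sigma+\rho(\sigma)$. The point
$$o_\sigma=M(\sigma)\bar x+(1-M(\sigma))z \tag{15}$$
is at distance $\sigma$ from $z$ and $\rho(\sigma)$ from $\bar x$. Each $x_h-\bar x$ is orthogonal to $\bar x$ and $e$ and has squared norm $1-s^2$. Thus $|o_\sigma-x_h|=\sigma$, and $B(o_\sigma,\sigma)$ is the smallest enclosing ball. Also
$$|o_\sigma|^2=\sigma^2-1+2\langle o_\sigma,x_h\rangle=m(\sigma).$$
Taking $\sigma=R$ proves the first assertion for $\omega=0$.

The variance is a quadratic function of the weights whose coefficients are Gram entries. At $\omega=0$ it is uniformly strictly concave, since the points are orthogonal with norms at least $1$, and its maximizer is interior. For nearby Gram matrices the maximizer therefore solves a uniformly nonsingular linear system. The weights, $r'$ and $|o'|^2$ consequently change by $O(\omega)$.

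For orthonormal $x_1,\dots,x_\ell,e$, the variance equals $\mu-\sum\lambda_h^2+\mu(1-\mu)\zeta^2$. It is at most $R^2$ when $\zeta=\zeta^*$. At $\zeta=\zeta^*-\omega$ we thus get
$$r'^2\le R^2-\mu'(1-\mu')(\zeta^{*2}-\zeta^2)\le R^2-\omega/C.$$
Passing to $\varepsilon$-typical $H$ changes $r'^2$ by $O(\varepsilon)$. Choose $\omega$ small in terms of $\tau$, and then $\varepsilon$ small in terms of $\omega$. ∎

## Appendix C: Proof of Lemma 3

The definition of the weights, Lemma 1 and (7) give the following conditions.

- (a) $o=\sum\lambda_hx_h+(1-\mu)\bar a$ and $|\bar a-o|\le r\le R$.
- (b) $|o-x_h|\le r$ and $\lambda_h(r-|o-x_h|)=0$.
- (c) $|o-z|\le r$.
- (d) $|o-p|^2+r^2\le\sum\lambda_h|x_h-p|^2+(1-\mu)R^2$.

These conditions are closed. They involve only bounded scalars, including $R$, and the bounded vectors $x_1,\dots,x_\ell,e,o,\bar a$, whose span embeds isometrically in $\mathbb R^{\ell+3}$. By compactness it suffices to treat $\varepsilon=0$. That is, we assume that $x_1,\dots,x_\ell,e$ are orthonormal, that (a)–(d) hold and that $|o|^2\ge m^*$. We must deduce $|o|^2=m^*$, $\zeta=\zeta^*$ and $\lambda_h=\mu^*/\ell$.

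Put $\pi=|p|$ and $W=1+\pi^2-R^2$. Condition (d) and the average of the squares in (b) give
$$|o-p|^2\le R^2-r^2+\mu W,\qquad|o-\bar x|\le\rho(r). \tag{16}$$

**Case 1: $\mu W\le0$.** Let $q=o-p$. By (16),
$$|o|^2\le r^2-1+2\langle q,\bar x\rangle\le R^2-1+s^2-|q-\bar x|^2.$$
We have $m^*\ge R^2-1+s^2$, with equality only for $\ell=1$. Hence $\ell=1$, $q=x_1$ and $r^2=R^2-1$.

Condition (c) now reads $1+(\zeta-\pi)^2\le R^2-1$. This forces $R>1$ and $\zeta-\pi<R$, so $\pi=0$. But then $|o|^2=1<R^2=m^*$. This case cannot occur.

**Case 2: $\mu W>0$.** Then $\pi>0$ and $\zeta=\pi+R$. Also $r>0$, since $z\ne x_1$.

By (b), $r^2=|o-y|^2+1-|y|^2$. Moreover $|y|^2\ge s^2$, with equality only when the $\lambda_h$ are equal. By (a), $\mu|o-y|\le(1-\mu)r$. Together these give
$$\mu\le M(r),\quad\text{with equality only if the }\lambda_h\text{ are equal.} \tag{17}$$

Let $D=|z-\bar x|=\sqrt{\zeta^2+s^2}$. By (c) and (16), $1<D\le r+\rho(r)$. So there is $r_0\le r$ with $r_0+\rho(r_0)=D$. For $\sigma\in[r_0,R]$ we have $\sigma+\rho(\sigma)\ge D>\zeta$, and hence
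$$\rho(\sigma)>\pi,\qquad0<D-\rho(\sigma)\le\sigma<\zeta. \tag{18}$$

Using $|o-z|\ge D-\rho(r)$, (16) and (17) in (8), we obtain $R|o|^2\le\Phi(r)$, where
$$\Phi(\sigma)=\zeta\big(R^2-\sigma^2+M(\sigma)W+\pi R\big)-\pi\big(D-\rho(\sigma)\big)^2 .$$
Writing $\rho=\rho(\sigma)$, we have $M'(\sigma)=-(\sigma-\rho)/(\rho(\sigma+\rho))\le0$. By (18),
$$\Phi'(\sigma)\le-2\sigma\big(\zeta-\pi(D-\rho)/\rho\big)<0.$$
For the point $o_{r_0}$ of (15), identity (7) gives $|o_{r_0}-p|^2=R^2-r_0^2+M(r_0)W$. Also $|o_{r_0}-z|=D-\rho(r_0)$. Thus $\Phi(r_0)=R\,m(r_0)$ by (8).

Finally, on $[r_0,R]$,
$$2\rho(\sigma+\rho)=(\sigma+\rho)^2-1+s^2\ge D^2-1+s^2\ge2s^2,$$
so $m'(\sigma)\ge2\sigma-2(\sigma-\rho)>0$. Therefore
$$|o|^2\le\Phi(r)/R\le m(r_0)\le m^*.$$
Equality must hold throughout. This gives $r_0=r=R$, and so $\zeta=\zeta^*$. Since $W>0$, it also gives equality in (17), so $\lambda_h=\mu^*/\ell$. ∎

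## Appendix D: Proof of Lemma 4

For small $\omega$ we have $z=p+Re$. Lemma 1 gives $\langle e,a-z\rangle\le0$ on $A$, and $r'\le r$. Put $\kappa=\mu/(1-\mu)$ and $\kappa'=\mu'/(1-\mu')$. Both lie between positive constants, $|\kappa-\kappa'|$ is comparable to $|\mu-\mu'|$, and $\kappa'=R/\rho^*+O(\omega)$.

**Step 1: reduction to the weights.** We have
$$1+\zeta^{*2}-2R\zeta^*=2R(R+\rho^*-\zeta^*)>0.$$
So there is a constant $\theta>0$ such that, for small $\omega$, both
$$\tilde\pi=\zeta-R-\theta\qquad\text{and}\qquad\tilde W=1+\zeta^2-2(R+\theta)\zeta$$
exceed a positive constant. Put $\tilde p=\tilde\pi e$ and $W_h=|x_h-\tilde p|^2-(R+\theta)^2=\tilde W+O(\omega)$. For $a\in A$,
$$|a-\tilde p|^2-(R+\theta)^2=|a-p|^2-R^2+2\theta\langle e,a-z\rangle\le2\theta\langle e,a-z\rangle .$$

Let $S=\sum_h(\lambda_h-\lambda'_h)W_h$. Applying (7) at $\tilde p$ to both balls gives
$$|o-\tilde p|^2-|o'-\tilde p|^2\le S+2\theta(1-\mu)\langle e,\delta\rangle-(r^2-r'^2).$$
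Applying (7) at $o$ to the ball $B(o',r')$ gives $\mu'r^2+(1-\mu')|o-z|^2\ge r'^2$. Since $|o'-z|=r'$, this says
$$|o-z|^2-|o'-z|^2\ge-\kappa'(r^2-r'^2).$$
By (8),
$$(R+\theta)\big(|o|^2-|o'|^2\big)\le\zeta S+2\theta\zeta(1-\mu)\langle e,\delta\rangle-(\zeta-\kappa'\tilde\pi)(r^2-r'^2).$$
As $\tilde\pi<\rho^*+\omega$, we have $\zeta-\kappa'\tilde\pi\ge\zeta^*-R-O(\omega)$, which exceeds a positive constant. It remains to prove $S\le C\omega T$, where $T=\sum_h|\langle x_h,\delta\rangle|$.

**Step 2: comparison of the weights.** Let $w=\lambda/\mu$ and $w'=\lambda'/\mu'$ be the normalized honest weights, and let $\xi=|w-w'|$. From $\bar a=o+\kappa(o-y)$ and $z=o'+\kappa'(o'-y')$ we get
$$\delta=(1+\kappa)(o-o')+(\kappa-\kappa')(o'-y')-\kappa(y-y').$$
Take the inner product with $y-y'=\sum(w_h-w'_h)x_h$, whose coefficients sum to zero. The left side has absolute value at most $T\xi$. On the right:

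- Every $x_h$ lies on both boundary spheres, so $o-o'\perp y-y'$.
- We have $\langle o'-y',x_h\rangle=-(1-\mu')s^2+O(\omega)$ for every $h$, so $\langle o'-y',y-y'\rangle=O(\omega\xi)$.
- Typicality gives $|y-y'|^2\ge\xi^2/2$.

It follows that
$$\xi\le C\big(T+\omega|\mu-\mu'|\big). \tag{19}$$
Also, with $\bar W=\sum w'_hW_h$, which lies between positive constants,
$$S=(\mu-\mu')\bar W+\mu\sum_h(w_h-w'_h)W_h\le(\mu-\mu')\bar W+C\omega\xi. \tag{20}$$
If $\mu\le\mu'$, then (19) and (20) give $S\le C\omega T$ for small $\omega$.

Suppose instead that $\mu>\mu'$. Let $V(w)=\sum w_h|x_h|^2-|\sum w_hx_h|^2\ge0$. Then $r^2=|o-y|^2+V(w)$ and $\kappa|o-y|=|\bar a-o|\le r$. The same relations hold for the second ball, with equality in the last one. Hence
$$\kappa^{-2}\ge1-V(w)/r^2\ge1-V(w)/r'^2,\qquad\kappa'^{-2}=1-V(w')/r'^2 .$$
The function $V$ is concave, and all its partial derivatives at $w'$ equal $1-2s^2+O(\omega)$. Thus $V(w)-V(w')\le C\omega\xi$, and so $\mu-\mu'\le C\omega\xi$.

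For small $\omega$, (19) now gives $\xi\le CT$, and (20) gives $S\le C\omega T$. ∎
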